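# The Exact Minimax Risk of Entropy Rate Estimation for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Jiao, Lee, Weissman, Wu and Yu showed that, in a restricted range of relaxation times, the entropy rate of a reversible Markov chain on $S$ states can be estimated from $n$ transitions with optimal error $\Theta(\frac{S^2}{n\ln S})$. We determine the minimax mean-square error up to a factor $1+o(1)$, over a larger range and with or without reversibility. Let $\tau$ bound the relaxation time.

- For $n\gg S^2/\ln S$, under mild conditions on $\tau$, the risk over reversible chains is asymptotic to $\big(\frac{\kappa S^2}{4n\ln S}\big)^2+\frac{\tau\ln^2S}{2n}$, where $\kappa$ is a constant from approximation theory. Over all chains the $4$ becomes a $2$.
- For $n\asymp S^2/\ln S$ we find the whole limiting risk curve. If $\tau-1\gg S^{-1/2}$ and $\tau\ll S^2/\ln^3S$, reversibility asymptotically halves the number of samples needed for any fixed accuracy.

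The estimator does not need to know $\tau$.

## 1 Introduction

Let $X_0,X_1,\dots$ be a stationary Markov chain on $S$ states, with transition matrix $T$ and stationary law $\pi$. Its entropy rate
$$\bar H=\sum_{i,j}\pi_iT_{ij}\ln\frac1{T_{ij}}$$
measures how well the chain can be compressed or predicted. We ask how accurately $\bar H$ can be recovered from one path $X_0,\dots,X_n$ when $S$ is large.

For independent samples, Valiant and Valiant [1] found the sample complexity $\Theta(S/\ln S)$. Wu and Yang [2] and Jiao, Venkat, Han and Weissman [3] obtained the minimax rate from the duality between polynomial approximation and moment matching. Polyanskiy and Wu [4] combined convex duality with complex analysis to treat general separable functionals. These results hold up to constant factors. Cai and Low [5] obtained an exact constant, expressed through Bernstein's approximation constant, for the $\ell_1$ norm of a bounded Gaussian mean.

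For Markov chains, Kamath and Verdú [6] analyzed the empirical entropy rate. The closest work to ours is that of Han, Jiao, Lee, Weissman, Wu and Yu [7]. For reversible chains they proved that the optimal error is $\Theta(\frac{S^2}{n\ln S})$ when $S^2/\ln S\le n\lesssim S^{2.99}$ and
$$1+C\sqrt{\frac{S\ln^3S}{n}}\le\tau\lesssim\frac{S}{\ln n\ln^2S}\wedge\frac{S^3}{n\ln n\ln^3S}.\tag{1}$$
Their upper and lower bounds differ by an unspecified constant factor. Later work has studied prediction [8] and estimation of the transition kernel [9] without mixing assumptions. We know of no earlier result identifying the leading constant for the entropy rate on a large state space. Our contributions are as follows.

- We prove upper and lower bounds with the same leading constant, on a range that contains (1). In particular, $\tau$ may be as large as $o(n)$.
- We treat reversible and general chains together. They have the same rate, but the constants show that reversibility doubles the effective sample size in the bias term and leaves the variance term unchanged.
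- We show that the risk need not be the sum of the worst squared bias and the worst variance. When $n\asymp S^2/\ln S$ and $\tau\asymp S^2/\ln^3S$, the two compete for stationary mass, and we determine the tradeoff.

Section 2 fixes notation, Section 3 states the results, and Section 4 describes the estimator and the least favorable chains. The appendices contain the full proofs.

## 2 Preliminaries

For an irreducible chain, put $P_{ij}=\pi_iT_{ij}$ and
$$\gamma^*(T)=1-\sup\{\|Tg\|_{L^2(\pi)}:\ \pi(g)=0,\ \|g\|_{L^2(\pi)}\le1\}.$$
For reversible chains this is the absolute spectral gap used in [7]. Let $\mathcal M^{(1)}(S,\gamma)$ be the class of irreducible chains on at most $S$ states with $\gamma^*(T)\ge\gamma$. Let $\mathcal M^{(2)}(S,\gamma)$ be its reversible subclass, and write $\tau=1/\gamma$. For $r\in\{1,2\}$, the minimax risk is
$$\mathcal R_r(S,n,\gamma)=\inf_{\hat H}\sup_{T\in\mathcal M^{(r)}(S,\gamma)}\mathbb E(\hat H-\bar H)^2,$$
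where $\hat H$ is a possibly randomized function of the stationary path $X_0,\dots,X_n$. We use the parameters
$$L=2\ln S,\qquad t=\frac{rnL}{S^2},\qquad v=\frac{\ln^2S}{n\gamma}.$$
Limits are taken as $S\to\infty$, with $n$ and $\gamma$ depending on $S$. A quantity is *negligible* if it is $O(S^{-A})$ for every $A$. Estimates are uniform over the chains under consideration.

Let $\phi(x)=x\ln x$. Let $\mathcal B$ be the set of even entire functions $f$, real on $\mathbb R$, such that
$$|f(w)|\le C(1+|w|)^Ce^{2|\operatorname{Im}w|}$$
for some $C$. For $x\ge0$ write $e_f(x)=f(\sqrt x)-\phi(x)$. A triple $(f,a,b)$ with $f\in\mathcal B$ and $a,b\ge0$ is *admissible* if $|e_f(x)|\le a+bx$ for all $x\ge0$. Define
$$\Phi(x)=\inf_{(f,a,b)\text{ admissible}}(a+bx),\qquad \kappa=\inf_{f\in\mathcal B}\sup_{x\ge0}|e_f(x)|.$$
Let $\mathcal N$ be the space of real Schwartz functions whose Fourier transforms have compact support in $\mathbb R\setminus[-2,2]$.

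**Lemma 1.**

(a) There is $f_0\in\mathcal B$ such that $e_0:=e_{f_0}$ is bounded by $1$ and vanishes at $0$ and at $\infty$.

(b) For $x>0$,
$$\Phi(x)=\sup\Big\{\int\phi(w^2)\nu(w)\,dw:\ \nu\in\mathcal N,\ \int|\nu|\le1,\ \int w^2|\nu|\le x\Big\}.$$

(c) $\Phi$ is continuous, concave and nondecreasing. It vanishes only at $0$, and $\Phi(\infty)=\kappa\le\frac12$. The ratio $\Phi(x)/x$ decreases strictly from $\infty$ to $0$.

For orientation, $\kappa$ is the entire-function form of the constant $\lim_kk^2E_k\approx0.227$, where $E_k$ is the error of best degree-$k$ approximation of $\phi$ on $[0,1]$; see [3]. We neither prove nor use this identification.

## 3 Main results

The risk is described by
$$\Psi(t,v)=\max_{0\le p\le1}\left\{\frac{\Phi(pt)^2}{t^2}+2p(1-p)v\right\}.$$
In the proofs, $p$ is the normalized entropy rate $\bar H/\ln S$. We assume
$$n\gtrsim\frac{S^2}{\ln S},\qquad n\gamma\to\infty,\qquad \min\Big\{\gamma,\frac{n\ln^4S}{S^4}\Big\}\to0.\tag{2}$$
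Under (2), $t$ is bounded away from zero, $\Psi\asymp t^{-2}+v$, and $\ln^2S/n=o(\Psi)$.

**Theorem 1.** Let $r\in\{1,2\}$ and $\epsilon>0$. Under (2), there is an estimator $\hat H$, not depending on $\gamma$, with
$$\sup_{T\in\mathcal M^{(r)}(S,\gamma)}\mathbb E(\hat H-\bar H)^2\le(1+\epsilon+o(1))\,\Psi(t,v).$$
If also $vt^2\to0$, then $\mathbb P\big(|\hat H-\bar H|\le(1+\epsilon)\Phi(t)/t\big)\to1$ uniformly over the class.

The lower bound requires the class to allow a small amount of dependence:
$$(1-\gamma)^2\gg\frac{S}{n\ln S}.\tag{3}$$

**Theorem 2.** Let $r\in\{1,2\}$. Under (2) and (3),
$$\mathcal R_r(S,n,\gamma)\ge(1-o(1))\,\Psi(t,v).$$
If also $vt^2\to0$, then for every $\epsilon>0$,
$$\liminf_{S\to\infty}\ \inf_{\hat H}\sup_{T\in\mathcal M^{(r)}(S,\gamma)}\mathbb P\big(|\hat H-\bar H|\ge(1-\epsilon)\Phi(t)/t\big)\ge\tfrac12.$$

In the range (1) of [7], conditions (2) and (3) hold and $vt^2\to0$. The two probability statements therefore give the minimax bounds of [7, Theorems 1 and 4] with matching constants.

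**Corollary 1.** Under (2) and (3), $\mathcal R_r(S,n,\gamma)=(1+o(1))\Psi(t,v)$. If moreover $n\gg S^2/\ln S$, then
$$\mathcal R_r(S,n,\gamma)=(1+o(1))\left[\Big(\frac{\kappa S^2}{2rn\ln S}\Big)^2+\frac{\ln^2S}{2n\gamma}\right].$$

For bounded $t$ the two terms need not add. The bias term is largest at $p=1$ and the variance term at $p=\frac12$. Thus $\Psi(t,v)<\Phi(t)^2/t^2+v/2$ whenever $v>0$ and $\Phi(t/2)<\Phi(t)$, and the latter holds for all small $t$.

Fix $\epsilon>0$, and let $n_r^*$ be the least $n$ with $\mathcal R_r\le\epsilon^2$. Since the risk is nonincreasing in $n$, Corollary 1 and Lemma 1(c) give the following sample complexities.

- If $\tau-1\gg S^{-1/2}$ and $\tau\ll S^2/\ln^3S$, then $n_r^*\sim\frac{t_*S^2}{2r\ln S}$, where $t_*>0$ solves $\Phi(t_*)=\epsilon t_*$. In particular, $n_2^*/n_1^*\to\frac12$.
- If $\tau\sim cS^2/\ln^3S$, the same formula holds with $t_*$ defined by $\Psi(t_*,2rc/t_*)=\epsilon^2$.
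- If $\tau\gg S^2/\ln^3S$, then $n_r^*\sim\frac{\tau\ln^2S}{2\epsilon^2}$ for both classes.

The last condition in (2) excludes the case where $\tau$ is bounded and $n\gtrsim S^4/\ln^4S$. We do not determine the constant there, nor for the nearly independent classes excluded by (3).

## 4 Sketch of the proof

### 4.1 Proof of Theorem 1

The bias of the plug-in estimate of $\phi(\lambda)$ can be reshaped by adding a bounded function.

**Lemma 2.** For $f\in\mathcal B$ and $\ell\ge2$, there is $c=c[f,\ell]:\mathbb Z_{\ge0}\to\mathbb R$ with $\|c\|_\infty\le\ell^{C_f}e^{\ell/2}$ and the following property. For all $\lambda\ge0$ and $N\sim\mathrm{Poi}(\lambda)$, the bias $\beta(\lambda)=\mathbb E[\phi(N)+c(N)]-\phi(\lambda)$ satisfies
$$\big|\beta(\lambda)-\ell^{-1}e^{-\lambda/\ell^2}e_f(\ell\lambda)\big|\le\ell^{-2}.$$

A sum of $S^2$ independent corrections tolerates $\ell$ almost as large as $L$. A sum over a single row does not, so the row-by-row analysis of [7] cannot be applied at this value of $\ell$. Moreover, the rows are coupled through their visit counts, which need not concentrate when $\tau\gg S$.

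We therefore use a short pilot path to fix in advance how many transitions to read from each row. This produces exactly independent Poisson counts. These counts are used only to replace the bias of a cruder estimator by the optimal bias.

Fix $\delta\in(0,\frac14)$. Choose a finite list of admissible triples with
$$\min_{\text{list}}(a+bx)\le\Phi(x)+\delta\quad\text{for all }x\ge0.\tag{4}$$
Such a list exists by Lemma 1(c): one triple with $b=0$ covers all large $x$, and compactness covers the rest.

A *cell* $\sigma$ is a set $\{(i,j)\}$ if $r=1$, and a set $\{(i,j),(j,i)\}$ if $r=2$, where $i\ne j$. There are at most $S^2/r$ cells.

If $n>S^5$, output the empirical entropy rate. Otherwise set
$$B=\lfloor n/L^{3/2}\rfloor,\quad K_0=\lfloor L^{4/3}\rfloor,\quad n_0=K_0B,\quad n_1=n-n_0,\quad K_1=\lfloor n_1/B\rfloor,\quad\eta=L^{-1/8}.$$
The *pilot* is $X_0,\dots,X_{n_0}$ and the *main path* is $X_{n_0},\dots,X_n$. Note that $n_1\sim n$. Let $N_{ij}$ be the transition counts of the main path, let $N_i=\sum_jN_{ij}$, and let $\hat H_{\rm emp}=n_1^{-1}\sum N_{ij}\ln(N_i/N_{ij})$. Let $Y_{ik}$ count visits to $i$ during the block of times $[(k-1)B,kB)$.

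1. **Choose the approximation.** Let $\hat p\ln S$ be the empirical entropy rate of the pilot. Take the listed triple $(f,a,b)$ that minimizes $a+b(\hat p+\delta)t$. With $\ell_0=L/4$ and $\ell_1=(1-\delta)L$, put
$$c_0=c[f_0,\ell_0],\qquad c_1=c[f,\ell_1],\qquad c_2=c[f_0,\ell_0/r].$$
Denote the corresponding biases by $\beta_0,\beta_1,\beta_2$.

2. **Choose quotas.** Let $u_i$ be the largest integer $u\in[\sqrt S,B]$ with
$$\frac1{K_0}\sum_{k\le K_0}\min\{Y_{ik}/u,1\}\ge1-2\eta,$$
or $0$ if there is none. Put $m_i=(1-5\eta)K_1u_i$, and draw independent $M_i\sim\mathrm{Poi}(m_i)$.

3. **Correct the bias.** Let $\mathcal A$ be the event that $\max(m_i,M_i)\le N_i$ for all $i$. On $\mathcal A$, let $C_{ij}$ count the occurrences of $j$ among the first $M_i$ successors of $i$ in the main path, and put $C_\sigma=\sum_{(i,j)\in\sigma}C_{ij}$. Output the projection onto $[0,\ln S]$ of
$$\tilde H=\hat H_{\rm emp}-\frac1{n_1}\sum_{i,j}c_0(N_{ij})-\frac{\mathbf 1_{\mathcal A}}{n_1}\sum_\sigma(c_1-c_2)(C_\sigma).$$

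Write $\Lambda_\sigma=\sum_{(i,j)\in\sigma}m_iT_{ij}$. The next lemma says that the quotas are met and that $c_2$ cancels the bias left by $c_0$. The reason is that visit counts do concentrate on a dense core of the transition graph, and this core carries all but $o(S^2/L)$ of the bias.

**Lemma 3.** Assume (2), $vt^2=O(1)$ and $T\in\mathcal M^{(r)}(S,\gamma)$. Then $\mathbb P(\mathcal A^c)$ is negligible, and
$$\Big\|\sum_{i,j}\beta_0(N_iT_{ij})-\sum_\sigma\beta_2(\Lambda_\sigma)\Big\|_2=o(S^2/L).$$

Appendix A deduces Theorem 1.

### 4.2 Proof of Theorem 2

The dual functions in Lemma 1(b) yield priors that remain indistinguishable over $S^2$ cells.

**Lemma 4.** Fix $\eta\in(0,1)$ and $\nu\in\mathcal N$ with $0<\int|\nu|\le1$, and put $\ell=(1+\eta)L$. There are random variables $\Theta^\pm\ge0$, with eighth moments bounded in $S$ and a common mean $m_S\to\int w^2|\nu|$, such that
$$\mathbb E\phi(\Theta^+)-\mathbb E\phi(\Theta^-)\to2\int\phi(w^2)\nu(w)\,dw.$$
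The squared Hellinger distance between the mixtures $\mathbb E\,\mathrm{Poi}(\Theta^\pm/\ell)$ is $o(S^{-2})$.

As in [7], we place these variables in a random matrix whose mean has rank one, and we simulate the chain from Poisson counts. Here the simulation may waste only a small fraction of the counts. For a nonnegative matrix $R$, let $Q$ be its row normalization. Given $n'$ and $\eta$, let $\mathbf C$ have independent entries $\mathrm{Poi}((1+\eta)n'R_{ij})$.

**Lemma 5.** Fix $\eta\in(0,\frac14)$. Suppose that $n'\le S^4$, that $t'=rn'L/S^2$ converges in $(0,\infty]$, and that $(1-\gamma)^2t'S\to\infty$. There are priors $\mathbb P^\pm$ on matrices $R$ of order $S-1$, symmetric if $r=2$, sets $\mathcal G^\pm$ with $\mathbb P^\pm(\mathcal G^\pm)\to1$, and numbers
$$h\sim h'\sim\ln S,\qquad(1-4\eta)\Phi(t')/t'\le\Delta=O(1/t'),$$
with the following properties for large $S$.

(a) The two marginal laws of $\mathbf C$ are at total variation distance $o(1)$.

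(b) On $\mathcal G^\pm$, the chain $Q$ is irreducible, $\gamma^*(Q)\ge\max\{\gamma,1-S^{-1/3}\}$, and its stationary law $\mu$ has $\min_i\mu_i\ge S^{-3}$. Moreover,
$$\bar H(Q)=h\mp\Delta+o(\Delta),\qquad H(\mu)=h'+o(\Delta).$$

(c) A randomized map that does not depend on $R$ turns $\mathbf C$ into $n'$ steps of $Q$ from a fixed state. Its total variation error is negligible on $\mathcal G^+\cup\mathcal G^-$.

Appendix B attaches to $Q$ one slowly visited state of unknown mass $1-p$. The path then spends about $pn$ steps in $Q$, which gives the term $\Phi(pt)^2/t^2$. The uncertainty in $p$ gives the term $2p(1-p)v$.

## References

[1] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.

[2] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

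[3] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[4] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[5] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[6] S. Kamath and S. Verdú. Estimation of entropy rate and Rényi entropy rate for Markov chains. ISIT, 2016.

[7] Y. Han, J. Jiao, C.-Z. Lee, T. Weissman, Y. Wu and T. Yu. Entropy rate estimation for Markov chains with large state space. NeurIPS, 2018. arXiv:1802.07889.

[8] Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

[9] Mixing-agnostic estimation of Markov chains. arXiv:2612.27428.

[10] P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.*, 1961.

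[11] B. Jiang, Q. Sun and J. Fan. Bernstein's inequality for general Markov chains. arXiv:1805.10721.

[12] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[13] R. Latała. Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.*, 2005.

[14] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 1986.

[15] P. Grassberger. Finite sample corrections to entropy and dimension estimates. *Phys. Lett. A*, 1988.

## Appendix A. Proof of Theorem 1

Put $p=\bar H/\ln S$ and $\iota_s=-\ln T(X_s,X_{s+1})$. Let $H^\circ$ be the average of $\iota_s$ over the main path. It is unbiased for $\bar H$, and Lemma 6(a) in Appendix C gives
$$\operatorname{Var}H^\circ\le2p(1-p)v+o(\Psi).\tag{5}$$

If $n>S^5$, apply Lemma 6 to the whole path. The empirical entropy rate differs from the average of the $\iota_s$ by $O(S^2\ln n/n)=o(\sqrt v)$ in $L^2$. Its risk is therefore at most $v/2+o(\Psi)\le(1+o(1))\Psi$. From now on $n\le S^5$. Since the output is projected onto $[0,\ln S]$, negligible events contribute $o(\Psi)$ to the risk.

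### A.1 Decomposition of the error

Following Billingsley [10], generate the main path from an infinite array of independent variables, independent of the pilot. Row $i$ has law $T_{i\cdot}$ and lists the successors of $i$ in order. Define $C_{ij}$ from the first $M_i$ entries of row $i$, whether or not $\mathcal A$ occurs. Given the pilot, the $C_\sigma$ are independent $\mathrm{Poi}(\Lambda_\sigma)$ variables.

Let $d(k,\lambda)=k\ln(k/\lambda)-k+\lambda$, with $d(0,0)=0$. Then $n_1(H^\circ-\hat H_{\rm emp})=\sum_{i,j}d(N_{ij},N_iT_{ij})$. Hence
$$n_1(H^\circ-\tilde H)=\sum_{i,j}\beta_0(N_iT_{ij})+\mathbf 1_{\mathcal A}\sum_\sigma(\beta_1-\beta_2)(\Lambda_\sigma)+\zeta_1+\mathbf 1_{\mathcal A}\zeta_2,\tag{6}$$
where
$$\zeta_1=\sum_{i,j}\big[d(N_{ij},N_iT_{ij})+c_0(N_{ij})-\beta_0(N_iT_{ij})\big],$$
$$\zeta_2=\sum_\sigma\big[(c_1-c_2)(C_\sigma)-(\beta_1-\beta_2)(\Lambda_\sigma)\big].$$

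Given the pilot, the terms of $\zeta_2$ are independent and centered. By Lemma 2,
$$\mathbb E\zeta_2^2\le S^{4-2\delta}L^{C}=o(S^4/L^2).$$

To bound $\zeta_1$, fix $i$ and $1\le k\le n$, and take independent $G_j\sim\mathrm{Poi}(kT_{ij})$. The variables $d(G_j,kT_{ij})+c_0(G_j)-\beta_0(kT_{ij})$ are centered. Chernoff's bound gives $\mathbb P(d(G_j,kT_{ij})>x)\le2e^{-x}$, and $\|c_0\|_\infty\le S^{1/4}L^C$. These variables thus have subexponential norm $O(S^{0.3})$. By Bernstein's inequality, their sum exceeds $S^{0.9}$ in absolute value with negligible probability.

Now condition on $\sum_jG_j=k$, an event of probability at least $1/(e\sqrt k)$. The $G_j$ then have the law of the counts among the first $k$ entries of row $i$. A union bound over $i$ and $k$ shows that $|\zeta_1|\le S^{1.9}$ outside a negligible event. Rows with $N_i=0$ contribute zero.

### A.2 The remaining bias

Define the pilot-measurable variables
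$$Z=\frac{\mathbf 1\{\sum_im_i\le n_1\}}{n_1}\sum_\sigma\beta_1(\Lambda_\sigma),\qquad p_*=\frac{\mathbf 1\{\sum_im_i\le n_1\}}{n_1}\sum_\sigma\min\{\Lambda_\sigma,L^2\}.$$
The indicator equals one on $\mathcal A$, and $p_*\le1$ always. By (4), the selected triple satisfies $a+bt\le(\kappa+\delta)/\delta$. Since $\lambda e^{-\lambda/\ell_1^2}\le\min\{\lambda,L^2\}$, Lemma 2 gives
$$|Z|\le\frac{a+bp_*t+o(1)}{(1-\delta)t}=O(1/t).\tag{7}$$

By passing to subsequences, we may assume that either $vt^2\to\infty$ or $vt^2=O(1)$.

In the first case, note that $\beta_0$ and $\beta_2$ are $O(1/L)$ uniformly, and that $S^2/(nL)=r/t$. By (6) and (7), $\tilde H-H^\circ$ is $O(1/t)=o(\sqrt v)$ in $L^2$ outside a negligible event. Then (5) bounds the risk by $v/2+o(\Psi)$, as required.

Suppose now that $vt^2=O(1)$. This implies
$$n\gamma\gtrsim L^2,\qquad 1/\gamma\lesssim S^2/L^3,\qquad n\lesssim S^4/L^4.\tag{8}$$
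By (6) and Lemma 3, outside a negligible event,
$$\tilde H-\bar H=(H^\circ-\bar H)-Z+\zeta,\qquad\|\zeta\|_2=o(1/t).\tag{9}$$

We have $n_0\gamma\to\infty$ and $S^2/n_0\lesssim L^2$. Lemma 6, applied to the pilot, therefore gives $\hat p=p+o_P(1)$.

We claim also that $p_*\le p+o_P(1)$. On $\mathcal A$,
$$n_1p_*\le\sum_{i,j}\min\{N_iT_{ij},L^2\}.$$
At most $S^2/L^4$ pairs have $T_{ij}>L^4/S$, and they contribute at most $S^2/L^2=o(n)$. The other pairs contribute at most $\sum_iN_ig(i)$, where
$$g(i)=\sum_jT_{ij}\mathbf 1\{T_{ij}\le L^4/S\}\in[0,1].$$
Here $\pi(g)\le\bar H/\ln(S/L^4)=p+o(1)$. The claim follows from the concentration inequality (13) in Appendix C.

With probability tending to one, we thus have $p_*\le\hat p+\delta\le p+2\delta$. Put $p'=\min\{1,p+2\delta\}$. On this event, (4), (7) and the concavity of $\Phi$ give
$$|Z|\le\frac{\Phi((p+2\delta)t)+\delta+o(1)}{(1-\delta)t}\le\frac{\Phi(p't)+C\delta}{t},\tag{10}$$
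with $C$ absolute. Since $|Z|=O(1/t)$ always, the same bound holds for $\|Z\|_2$ up to $o(1/t)$.

### A.3 Combining bias and variance

Because $Z$ is determined by the pilot, for $s\ge n_0$ we have
$$|\mathbb E[Z(\iota_s-\bar H)]|\le(1-\gamma)^{s-n_0}\|Z\|_2\sqrt{\operatorname{Var}\iota_0}.$$
Summing over $s$ gives
$$|\mathbb E[Z(H^\circ-\bar H)]|=O\Big(\frac{\sqrt v}{t\sqrt{n\gamma}}\Big)=o(\Psi).$$
Also $p(1-p)\le p'(1-p')+2\delta$. By (5), (9) and (10), the risk is at most
$$\frac{\Phi(p't)^2}{t^2}+2p'(1-p')v+C\delta(t^{-2}+v)+o(\Psi)\le(1+C'\delta+o(1))\Psi.$$
The constant $C'$ depends only on a lower bound for $t$. Taking $\delta$ small proves the first assertion.

If $vt^2\to0$, then $H^\circ-\bar H=o_P(1/t)$. The second assertion then follows from (9) and (10). ∎

## Appendix B. Proof of Theorem 2

We may assume that estimators take values in $[0,\ln S]$. Passing to subsequences, we may also assume that $t$ and $vt^2$ converge, possibly to $\infty$. Fix a small $\eta>0$. Condition (3) says that $(1-\gamma)^2tS\to\infty$. If $vt^2$ is bounded, then $n=o(S^4)$, so Lemma 5 applies to any $n'$ asymptotic to a constant multiple of $n$.

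We record two consequences of Lemma 5. First, let $F$ be the pointwise minimum of the measures $\mathbb P^\pm(R\in\mathcal G^\pm,\ \mathbf C\in\cdot)$. By part (a), $F$ has mass $1-o(1)$. Second, by part (b),
$$\max_i\mathrm{TV}(Q^{100}(i,\cdot),\mu)\le S^{3/2-100/3}\le S^{-30}.\tag{11}$$
Since $\Delta\ge S^{-3}$, a simulation error of $O(S^{-20})$ in total variation changes risks by $o(\Delta^2)$.

### B.1 The case $vt^2\to0$

Here $\Psi\sim\Phi(t)^2/t^2$. Take $n'=n+100$ and $T=Q$. Simulate a path from $\mathbf C$ and discard its first 100 steps. Any estimator $\hat H$ then yields an estimator $\hat H'(\mathbf C)$ with the same law up to $O(S^{-30})$. For every real $x$,
$$\tfrac12(x-h-\Delta)^2+\tfrac12(x-h+\Delta)^2=(x-h)^2+\Delta^2.\tag{12}$$
Integrating (12) against $F$ shows that the maximal risk is at least $(1-o(1))\Delta^2$.

Every $x$ is also at distance at least $\Delta$ from one of $h\pm\Delta$. So for some chain in the class, the error is at least $(1-o(1))\Delta$ with probability at least $\frac12-o(1)$. Letting $\eta\to0$ proves both assertions.

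### B.2 The case $\lim vt^2>0$

Now $\gamma v=\ln^2S/n=o(v)$, so $\gamma\to0$. Suppose first that $\lim vt^2<\infty$. By Lemma 1(c), it suffices to prove the lower bound $(1-o(1))[\Phi(p_0t)^2/t^2+2p_0(1-p_0)v]$ for each fixed $p_0\in(0,1)$. Apply Lemma 5 with $n'=\lceil(1+\eta)p_0n\rceil$.

**The chains.** Let $I$ be the interval of radius $(n\gamma)^{-1/4}$ about $p_0$, and let $J=\gamma\max_{p\in I}\sqrt{p(1-p)}$. For $p\in I$, set
$$\alpha=J\sqrt{(1-p)/p},\qquad\alpha'=J\sqrt{p/(1-p)}.$$
Add a state $z$ to those of $Q$, and define
$$T_{ij}=(1-\alpha)Q_{ij},\qquad T_{iz}=\alpha,\qquad T_{zj}=\alpha'\mu_j,\qquad T_{zz}=1-\alpha'.$$
Since $p\alpha=(1-p)\alpha'$, the stationary law is $(p\mu,1-p)$, and $T$ is reversible whenever $Q$ is.

The mean-zero functions split into two orthogonal invariant subspaces. On those that are constant off $z$, the operator $T$ acts as $1-\alpha-\alpha'\in[0,1-\gamma]$. On those that vanish at $z$, it acts as $(1-\alpha)Q$. Hence $T\in\mathcal M^{(r)}(S,\gamma)$ on $\mathcal G^\pm$.

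Let $h_2$ denote binary entropy. Lemma 5(b) gives $\bar H(T)=\psi(p)\mp p_0\Delta+o(\Delta)$, where
$$\psi(p)=p\,[h_2(\alpha)+(1-\alpha)h]+(1-p)\,[h_2(\alpha')+\alpha'h'].$$
The functions $\alpha,\alpha'$ and their derivatives are of order $\gamma$. Therefore $\psi'(p)\sim\ln S$ uniformly on $I$.

**Simulation.** The sequence $\mathbf Y=(\mathbf 1\{X_s\ne z\})_{s\le n}$ is a two-state Markov chain whose law depends only on $p$. Given $\mathbf Y$, the stretches of the path away from $z$ are independent stationary paths of $Q$. Cut these stretches from the single path supplied by Lemma 5(c), discarding 100 steps before each one.

We check that this path is long enough. By (13) and $n\gamma\gtrsim L^2$, the total length of the stretches is at most $(1+\eta/2)p_0n$ outside a negligible event. Their number is dominated by $1+\mathrm{Bin}(n,\alpha')$, and $\alpha'\to0$. So $n'$ steps suffice outside a negligible event. By (11), the path of $T$ can be simulated from $(\mathbf C,\mathbf Y)$ with error $O(S^{-20})$.

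**Information about $p$.** The logarithmic derivatives of $\alpha$ and $\alpha'$ are $\mp\frac1{2p(1-p)}$. The Fisher information in $\mathbf Y$ is therefore
$$\frac1{p(1-p)}+\frac{n}{4p^2(1-p)^2}\Big[\frac{p\alpha}{1-\alpha}+\frac{(1-p)\alpha'}{1-\alpha'}\Big]\sim\frac{n\gamma}{2p_0(1-p_0)}.$$
Give $p$ the cosine-squared prior on $I$, independently of $R$. This prior has information $O(\sqrt{n\gamma})=o(n\gamma)$. By the van Trees inequality (14), every randomized function of $\mathbf Y$ estimates $\psi(p)$ with Bayes risk at least $(1-o(1))\,2p_0(1-p_0)v$.

**Conclusion.** Let $\hat H$ have maximal risk $\mathcal R$, and let $\hat H'(\mathbf C,\mathbf Y)$ be its simulated version. Average over the two priors and over $p$, and use (12) with $\psi(p)$ and $p_0\Delta$ in place of $h$ and $\Delta$. This gives
$$(\sqrt{\mathcal R}+o(\Delta))^2\ge\int\Big(\mathbb E\big[(\hat H'(\mathbf c,\mathbf Y)-\psi(p))^2\big]+p_0^2\Delta^2\Big)F(d\mathbf c).$$
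The van Trees bound applies for each fixed $\mathbf c$, so
$$\mathcal R\ge(1-o(1))\big[2p_0(1-p_0)v+p_0^2\Delta^2\big].$$
Finally, $p_0\Delta\ge(1-O(\eta))\Phi(p_0t)/t$. Let $\eta\to0$.

If $vt^2\to\infty$, then $\Psi\sim v/2$. Use the same construction with $p_0=\frac12$, $Q_{ij}=1/(S-1)$, $h=h'=\ln(S-1)$ and $\Delta=0$. The path can now be simulated exactly from $\mathbf Y$, and the van Trees bound is $(1-o(1))v/2$. ∎

## Appendix C. Auxiliary lemmas

We use three known inequalities.

*Bernstein's inequality* [11, Theorem 1.1]. For a stationary chain with $\gamma^*\ge\gamma$ and a function $g$ with values in $[0,1]$,
$$\mathbb P\Big(\Big|\sum_{s=1}^kg(X_s)-k\pi(g)\Big|>x\Big)\le2\exp\Big(-\frac{\gamma x^2}{4k\pi(g)+10x}\Big).\tag{13}$$

*The van Trees inequality* [12]. Consider a smooth model on a finite sample space with Fisher information $\mathcal I(p)$. Let $w$ be a smooth prior density on an interval, vanishing at its endpoints. For smooth $\psi$ and any estimator $\hat\psi$,
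$$\mathbb E(\hat\psi-\psi(p))^2\ge\frac{(\mathbb E\psi'(p))^2}{\mathbb E\,\mathcal I(p)+\int w'^2/w}.\tag{14}$$

*Latała's bound* [13]. A $k\times k$ matrix with independent centered entries and bounded fourth moments has expected operator norm $O(\sqrt k)$. Splitting into two triangles gives the same bound for symmetric matrices.

**Lemma 6.** Take $k$ consecutive transitions of a stationary chain in $\mathcal M^{(1)}(S,\gamma)$. Let $H^\circ$ be the average of the $\iota_s$ over them, and let $\hat H_{\rm emp}$ be their empirical entropy rate. Put $p=\bar H/\ln S$.

(a) $\operatorname{Var}\iota_0\le p(1-p)\ln^2S+\ln S+2$, and $\operatorname{Var}H^\circ\le(1+2/\gamma)\operatorname{Var}(\iota_0)/k$.

(b) $D=k(H^\circ-\hat H_{\rm emp})$ is nonnegative, and
$$\mathbb P\big(D>\min\{S^2\ln(k+1),\ k\ln(e+eS^2/k)\}+x\big)\le e^{-x}.$$

*Proof.* (a) We have $\iota_0\ge0$ and $\mathbb P(\iota_0>\ln S+x)\le e^{-x}$. Hence
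$$\mathbb E\iota_0^2\le\bar H\ln S+\mathbb E[\iota_0(\iota_0-\ln S)_+]\le\bar H\ln S+\ln S+2.$$
The second bound follows from $|\operatorname{Cov}(\iota_0,\iota_s)|\le(1-\gamma)^{s-1}\operatorname{Var}\iota_0$ for $s\ge1$.

(b) Given the initial state, $e^D$ is the maximized likelihood divided by the true likelihood. The maximized likelihood sums to at most one over the paths with a given count matrix. So $\mathbb Ee^D$ is at most the number of count matrices, which is at most $\min\{(k+1)^{S^2},\binom{k+S^2}k\}$. Apply Markov's inequality. ∎

Put $\bar P=(P+P^\top)/2$ and
$$\mathcal E(g)=\sum_{i<j}\bar P_{ij}(g_i-g_j)^2=\langle g,(I-T)g\rangle_\pi.$$
If $\pi(g)=0$, then $\mathcal E(g)\ge\gamma\pi(g^2)$. The next bound is of Kipnis–Varadhan type [14], and its proof is the standard forward–backward martingale argument.

**Lemma 7.** Suppose $g_i^2\le G\,\mathcal E(g)$ for all mean-zero $g$. Then the number $Y$ of visits to $i$ in $k$ stationary steps satisfies $\operatorname{Var}(Y/(k\pi_i))\le8G/k$.

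*Proof.* Let $T^*$ be the time reversal and let $g=\mathbf 1_i/\pi_i-1$. Let $u$ be the mean-zero solution of $(I-\frac{T+T^*}2)u=g$. Then $\mathcal E(u)=\langle u,g\rangle_\pi=u_i\le\sqrt{G\mathcal E(u)}$, so $\mathcal E(u)\le G$. With $U_s=u(X_s)$,
$$2\sum_{s=1}^kg(X_s)=\sum_{s=1}^k[U_{s+1}-Tu(X_s)]+\sum_{s=1}^k[U_{s-1}-T^*u(X_s)]+(U_1-U_0)-(U_{k+1}-U_k).$$
The two sums are a forward and a backward martingale. Each increment, and each boundary difference, has second moment at most $2\mathcal E(u)$. Thus $\|\sum_sg(X_s)\|_2\le(\sqrt k+1)\sqrt{2G}$. ∎

## Appendix D. Proofs of main lemmas

### D.1 Proof of Lemma 1

(a) Let $E(w)=4\int_2^\infty\xi^{-3}\cos(\xi w)\,d\xi$. This function is $C^1$, tends to zero at infinity, and satisfies $|E|\le E(0)=\frac12$. For $w\ne0$, the expansion of the cosine integral gives
$$E''(w)=4\ln|w|+\text{const}-4\int_0^2\frac{1-\cos\xi w}{\xi}\,d\xi.$$
The second derivative of $\phi(w^2)$ is $4\ln|w|+6$, so the logarithms cancel in the difference. Integrating twice shows that $\phi(w^2)-E(w)$ extends to a member of $\mathcal B$. Hence $\kappa\le\frac12$, and we may take
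$$f_0(w)=\phi(w^2)-E(w)+\frac{\sin2w}{4w}.$$

(b) By the Paley–Wiener–Schwartz theorem, a tempered distribution has spectrum in $[-2,2]$ exactly when it is an entire function obeying the growth bound that defines $\mathcal B$. In particular, $\int f\nu=0$ for $f\in\mathcal B$ and $\nu\in\mathcal N$. So the supremum $\Phi^*$ in (b) is at most $\Phi(x)$.

Conversely, embed $\mathcal N$ in $L^1\times L^1$, with the maximum norm, by $\nu\mapsto(\nu,w^2\nu/x)$. The functional $\nu\mapsto\int\phi(w^2)\nu$ has norm $\Phi^*$. The Hahn–Banach theorem gives $g_1,g_2\in L^\infty$ with $\|g_1\|_\infty+\|g_2\|_\infty=\Phi^*$ such that $\phi(w^2)-g_1-w^2g_2/x$ annihilates $\mathcal N$. This function has spectrum in $[-2,2]$, so its even part agrees almost everywhere with some $f\in\mathcal B$. The triple $(f,\|g_1\|_\infty,\|g_2\|_\infty/x)$ is admissible, and therefore $\Phi(x)\le\Phi^*$.

(c) Concavity and monotonicity follow from the definition. For every $a>0$, part (a) gives an admissible triple $(f_0,a,b)$. Hence $\Phi(0+)=\Phi(0)=0$, and $\Phi$ is continuous. Since $\phi(w^2)$ is not entire, it does not annihilate $\mathcal N$, so $\Phi(x)>0$ for $x>0$.

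The argument of (b), with only the constraint $\int|\nu|\le1$, identifies the resulting supremum with $\kappa$. Every $\nu\in\mathcal N$ has a finite second moment, so $\Phi(\infty)=\kappa$.

Suppose that $\Phi(x)/x$ stayed bounded as $x\to0$. Then there would be admissible triples with $a\to0$ and $b\le b_0$. This gives $|\int\phi(w^2)\nu|\le b_0\int w^2|\nu|$ on $\mathcal N$, and Hahn–Banach yields an admissible triple $(f,0,b_0)$. Then $f(0)=0$, so $f(w)/w^2$ is bounded near zero. This contradicts $|f(w)/w^2-\ln w^2|\le b_0$. Thus $u\mapsto u\Phi(1/u)=\inf(au+b)$ is concave, nondecreasing and unbounded, and so it is strictly increasing. ∎

### D.2 Proof of Lemma 2

We start from a digamma correction of the kind introduced by Grassberger [15]: $g(0)=0$ and $g(k)=k\Gamma'(k)/\Gamma(k)$. It satisfies $|g-\phi|\le1$. Its Poisson mean is the entire function
$$F_*(z)=z\Big(\int_0^1\frac{1-e^{-sz}}s\,ds-\gamma_{\rm E}\Big),$$
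where $\gamma_{\rm E}$ is Euler's constant. For $\lambda\ge0$,
$$F_*(\lambda)-\phi(\lambda)=\lambda\int_\lambda^\infty\frac{e^{-s}}s\,ds\in[0,e^{-\lambda}].$$

Since $f$ is even, $F_f(z)=f(\sqrt{\ell z})/\ell-z\ln\ell$ is entire. It satisfies $F_f(\lambda)-\phi(\lambda)=e_f(\ell\lambda)/\ell$. Put $\theta=1-\ell^{-2}$, and define $\tilde c$ by
$$\sum_k\tilde c(k)\frac{z^k}{k!}=e^{\theta z}\big(F_f(z)-F_*(z)\big).$$
Take $c=g-\phi+\tilde c$. Then
$$\beta(\lambda)=e^{-\lambda/\ell^2}\frac{e_f(\ell\lambda)}\ell+(1-e^{-\lambda/\ell^2})\big(F_*(\lambda)-\phi(\lambda)\big),$$
and the last term lies in $[0,\ell^{-2}]$.

It remains to bound $\tilde c$. If $z=(x+iy)^2$, then $\operatorname{Re}z=|z|-2y^2$. Also
$$2\sqrt\ell\,|y|-2\theta y^2\le\frac{\ell}{2\theta}\le\frac\ell2+1.$$
Hence $|e^{\theta z}F_f(z)|\le(\ell(1+|z|))^Ce^{\theta|z|+\ell/2}$. The same bound holds for $F_*$, because $|F_*(z)|\le(1+|z|)^2\max\{1,e^{-\operatorname{Re}z}\}$ and $\theta\ge\frac12$. Cauchy's estimate on $|z|=(k+1)/\theta$ and Stirling's formula give
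$$|\tilde c(k)|\le(\ell(k+1))^{C'}\theta^ke^{\ell/2}\le\ell^{C''}e^{\ell/2}.\qquad∎$$

### D.3 Proof of Lemma 3

We use (8) throughout.

**The quotas are met.** The even-numbered blocks of the path form a stationary Markov chain with $\gamma^*\ge1-(1-\gamma)^B\ge\frac12$. So do the odd-numbered blocks. Apply (13) to $\min\{Y_{ik}/u,1\}$ and take a union bound over $i$ and $u$. Since $K_1\ge K_0$ and $\eta^2K_0\asymp L^{13/12}$, the following event $\Omega$ has negligible complement: for all $i$ and $u$, both the pilot average and the main-path average of $\min\{Y_{ik}/u,1\}$ lie within $\eta$ of its mean.

On $\Omega$, the main-path average at $u=u_i>0$ is at least $1-4\eta$. Hence $N_i\ge(1-4\eta)K_1u_i\ge m_i$. Since $u_i$ is zero or at least $\sqrt S$, the probability that some $M_i$ exceeds $(1-4\eta)K_1u_i$ is negligible. Thus $\mathbb P(\mathcal A^c)$ is negligible.

**Concentration on the core.** Fix $\varepsilon>0$, and join distinct states $i,j$ by an edge if $\bar P_{ij}\ge\varepsilon/(nL)$. Repeatedly delete vertices of degree below $\varepsilon S$. This removes at most $\varepsilon S^2$ edges. Call the remaining graph the *core*.

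Each core state $i$ has a set $\mathcal V_i$ of at least $\varepsilon S$ core neighbors. In particular, $\pi_i\ge\varepsilon^2S/(nL)$. For mean-zero $g$,
$$g_i^2\le\frac2{|\mathcal V_i|}\sum_{j\in\mathcal V_i}\big[(g_i-g_j)^2+g_j^2\big]\le\frac2{\varepsilon S}\Big[\frac{nL}\varepsilon+\frac{nL}{\varepsilon^2S\gamma}\Big]\mathcal E(g)\le\frac{C_\varepsilon n}{L^2}\mathcal E(g).$$
Lemma 7 gives $N_i/(n\pi_i)\to1$ in probability, and
$$\mathbb E\big|Y_{ik}/(B\pi_i)-1\big|=O_\varepsilon(L^{-1/4})\le\eta.$$
The integer $u=\lfloor B\pi_i\rfloor$ lies in $[\sqrt S,B]$, and by the last bound it passes the pilot test on $\Omega$. Therefore $(1-o(1))n\pi_i\le m_i\le N_i$ on $\Omega$. So $m_i/(n\pi_i)\to1$ in probability as well, uniformly over the core.

**Cancellation.** Since $e_0$ is bounded and vanishes at infinity, Lemma 2 gives, uniformly in $\lambda$,
$$\beta_0(\lambda)=\frac{e_0(\ell_0\lambda)}{\ell_0}+o(1/L),\qquad\beta_2(\lambda)=\frac{r\,e_0(\ell_0\lambda/r)}{\ell_0}+o(1/L).$$
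Up to $o(S^2/L)$, the difference in the lemma is therefore $\ell_0^{-1}\sum_{i\ne j}\Xi_{ij}$, where
$$\Xi_{ij}=e_0(\ell_0N_iT_{ij})-e_0(\ell_0\Lambda_\sigma/r),\qquad\sigma\ni(i,j).$$
We have $|\Xi_{ij}|\le2$. There are three kinds of pairs.

- *Core edges.* If $P_{ij}=0$, both arguments vanish. Otherwise both are $(1+o_P(1))\ell_0nP_{ij}$; for $r=2$ this uses $P_{ij}=P_{ji}$. The function $s\mapsto e_0(e^s)$ is uniformly continuous, so $\mathbb E|\Xi_{ij}|=o(1)$.
- *Non-edges.* On $\mathcal A$, both arguments are at most $L(N_iT_{ij}+N_jT_{ji})$, whose mean is at most $2\varepsilon$. By Markov's inequality, $\mathbb E|\Xi_{ij}|\le2\sup_{x\le\sqrt\varepsilon}|e_0(x)|+4\sqrt\varepsilon+o(1)$.
- *Deleted edges.* These account for at most $2\varepsilon S^2$ ordered pairs.

Letting $S\to\infty$ and then $\varepsilon\to0$ shows that $S^{-2}\sum\Xi_{ij}\to0$ in $L^1$. The average is bounded, so it also tends to zero in $L^2$. ∎

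### D.4 Proof of Lemma 4

Let $\nu_\pm$ be the positive and negative parts of $\nu$. Let $W^\pm$ have law $2\nu_\pm(w)\,dw+(1-\int|\nu|)\delta_0$. Since $\int\nu=\int w^2\nu=0$, these are probability laws, each with second moment $\int w^2|\nu|$. All their moments are finite.

Let $d_k$ be the difference between the masses that the two mixtures $\mathbb E\,\mathrm{Poi}((W^\pm)^2/\ell)$ place at $k$. Then $\sum_k|d_k|=2\int G\nu$, where
$$G(w)=e^{-w^2/\ell}\sum_k\operatorname{sign}(d_k)\frac{(w^2/\ell)^k}{k!}.$$
The function $G$ is entire and satisfies $|G(x+iy)|\le e^{2y^2/\ell}$.

Write $\nu=2\operatorname{Re}\nu_1$, where $\nu_1$ has compact spectrum in $(2,\infty)$. Two integrations by parts in the Fourier inversion formula give $|\nu_1(x+iy)|\le Ce^{-2y}/(1+x^2)$ for $y\ge0$. Shift the contour of $\int G\nu_1$ to $y=\ell/2$. This yields
$$\sum_k|d_k|\le Ce^{-\ell/2}.$$

Put $K=S^{\eta/10}$. Let $\Theta^\pm$ equal $(W^\pm)^2$ with probability $1-K^{-9}$, and otherwise let it be exponential with mean $\ell K$. This common component contributes $o(1)$ to each of the first eight moments. The assertions about moments and about $\mathbb E\phi(\Theta^\pm)$ follow.

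The common component has a geometric Poisson mixture. Hence both mixtures give mass at least $cK^{-10}$ to every $k\le K$. Their squared Hellinger distance is at most
$$CK^{10}\sum_{k\le K}d_k^2+\sum_{k>K}|d_k|.$$
The first term is $O(S^{\eta}e^{-\ell})=O(S^{-2-\eta})$. The second is negligible, because $W^\pm$ have moments of all orders. ∎

### D.5 Proof of Lemma 5

**Construction.** Let $t'_\infty=\lim t'$. By Lemma 1, there is $\nu\in\mathcal N$ with
$$\int|\nu|\le1,\qquad m:=\int w^2|\nu|<t'_\infty,\qquad\int\phi(w^2)\nu\ge(1-\eta)^2\Phi(t'_\infty).$$
Take $\Theta^\pm$, $m_S$ and $\ell$ from Lemma 4, and put $\xi^\pm=\Theta^\pm/m_S$. Split the $S-1$ states into sets $U$ and $V$ with $|V|=\lfloor S/\ln S\rfloor$. Define $q>0$ by
$$q^2=\frac{m_S|U|^2}{r(1+\eta)n'\ell}\sim\frac{m}{(1+\eta)^2t'}.$$
Then $\limsup q<1$. Let $\rho$ spread mass $q$ uniformly over $U$ and mass $1-q$ uniformly over $V$. We have $H(\rho)\sim\ln S$, $\min_i\rho_i\gg S^{-3}$ and $n'\min_i\rho_i\gtrsim S/L$.

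Set $R_{ij}=\rho_i\rho_j\xi_{ij}$. Under $\mathbb P^\pm$, the array $\xi$ is constant on each cell inside $U\times U$, and its values on these cells are independent copies of $\xi^\pm$. All other entries of $\xi$ equal $1$.

**Part (a).** The total count in a random cell is Poisson with mean $\Theta^\pm/\ell$, and these totals are independent. Given the totals, the law of $\mathbf C$ does not depend on $R$. Squared Hellinger distance is subadditive over products, so Lemma 4 proves (a).

**Part (b).** Let $\omega\to\infty$ sufficiently slowly. Define $\mathcal G^\pm$ by four conditions on the block $(\xi_{ij})_{U\times U}$:

- all entries are at most $S^{0.3}$;
- all row and column averages are within $S^{-1/3}$ of $1$;
- the average of $\phi(\xi_{ij})$ is within $S^{-1/3}$ of $\mathbb E\phi(\xi^\pm)$;
- the matrix $(\xi_{ij}-1)$ has operator norm at most $\omega\sqrt S$.

By the eighth-moment bound, the first condition fails with probability $O(S^{2-2.4})$ and the second with probability $O(S\cdot S^{-4+8/3})$. Chebyshev's inequality handles the third, and Latała's bound handles the fourth. So $\mathbb P^\pm(\mathcal G^\pm)\to1$.

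Work on $\mathcal G^\pm$ and put $\varepsilon=q^2S^{-1/3}$. The row sums $R_i$ equal $(1+o(1))\rho_i$ and satisfy $\sum_i|R_i-\rho_i|\le\varepsilon$. The same holds for the column sums. Hence
$$\|\rho Q-\rho\|_1\le2\varepsilon,\qquad(\rho Q)_j=(1+o(1))\rho_j.$$
All states communicate through $V$, and $Q_{ij}\ge\rho_j/2$ for $j\in V$. So $Q$ is irreducible and contracts total variation by a factor bounded away from $1$. It follows that $\|\mu-\rho\|_1=O(\varepsilon)$. Since $Q_{ij}\le2S^{0.3}\rho_j$, the identity $\mu=\rho Q+(\mu-\rho)Q$ gives $\mu_j=(1+o(1))\rho_j$. In particular,
$$\min_j\mu_j\ge S^{-3},\qquad H(\mu)=H(\rho)+O(\varepsilon\ln S).$$

The quantity $1-\gamma^*(Q)$ is the second singular value of $\operatorname{diag}(\mu)^{1/2}Q\operatorname{diag}(\mu)^{-1/2}$. The part $\rho\rho^\top$ of $R$ contributes a rank-one matrix. The remainder is supported on $U\times U$ and has norm at most $(1+o(1))q\omega\sqrt S/|U|$. Therefore
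$$1-\gamma^*(Q)=O\big(\omega/\sqrt{t'S}\big)\le\min\{1-\gamma,S^{-1/3}\}.$$

For the entropy rate, replace $\mu_i$ by $R_i$ and expand $\ln R_{ij}=\ln\rho_i+\ln\rho_j+\ln\xi_{ij}$. Since $|\ln\rho_i|\le3\ln S$,
$$\bar H(Q)=\sum_i\phi(R_i)-\sum_{i,j}\phi(R_{ij})+O(\varepsilon\ln S)=H(\rho)-q^2\,\mathbb E\phi(\xi^\pm)+O(\varepsilon\ln S).$$
Take $h'=H(\rho)$ and
$$h=H(\rho)-\frac{q^2}2\big(\mathbb E\phi(\xi^+)+\mathbb E\phi(\xi^-)\big),\qquad\Delta=\frac{q^2}2\big(\mathbb E\phi(\xi^+)-\mathbb E\phi(\xi^-)\big).$$
By Lemma 4,
$$\Delta\sim\frac{\int\phi(w^2)\nu}{(1+\eta)^2t'}.$$
This gives the stated bounds on $\Delta$, and also $\varepsilon\ln S=o(\Delta)$.

**Part (c).** List the symbols counted in each row of $\mathbf C$ in uniformly random order. Given the row totals, these lists are independent i.i.d. samples from the rows of $Q$. Run the chain from a fixed state, reading successors from the lists, and output an arbitrary path if a list runs out.

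Extending the lists by fresh samples couples the output to a true path of $Q$. The two agree unless some state is visited more often than its row total. Outside a negligible event, Poisson tail bounds show that every row total is at least $(1+\eta/2)n'\rho_i$. By (13), outside a negligible event every state $i$ is visited at most that many times. Starting from a fixed state multiplies this last failure probability by at most $S^3$, so it remains negligible. ∎
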